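# Subagging Without Loss: the Gaussian Error Exponent of Voting over Small Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale variable selection is often carried out by running a base procedure on subsamples of size $N\ll n$ and putting each variable to a vote. We determine how much accuracy such a vote retains. Suppose a variable is selected on one subsample with probability at most $\theta$, even when a few observations are contaminated. We prove that the probability of its winning a fraction $\tau$ of all subsamples is at most
$$2\exp\Big\{-(1-o(1))\,\frac{n}{2N}\big(\Phi^{-1}(\tau)-\Phi^{-1}(\theta)\big)^2\Big\}$$
as $n/N\to\infty$, uniformly in $N$, $\theta$, the base procedure and the distribution. The exponent is sharp, and in Gaussian models no equally powerful rule based on the full sample improves it. It exceeds Hoeffding's exponent by a factor of at least $\pi/2$ for majority voting, and by an unbounded factor as $\tau\to1$. A minimax form of the vote attains the same exponent without any stability condition. As a consequence, a stable, asymptotically normal estimator becomes sub-Gaussian after subagging, with the same variance, and recovers the support at the sharp full-sample threshold.

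## 1. Introduction

When both the number of observations $n$ and the number of variables $p$ are very large, it is convenient to fit a model on small subsamples and combine the results. This idea underlies subagging (Bühlmann and Yu, 2002) and the bag of little bootstraps (Kleiner et al., 2014). If the goal is to find the support $S$ of $\beta^*$ in the linear model
$$Y=X\beta^*+\varepsilon,$$
the natural way to combine is to vote.

Bradic (2013) proposed voting over $d=n/N$ disjoint blocks of a very small size $N$. That paper argues that each block need only be slightly better than a random guess, that the blocks should be tuned at the scale of the full sample, and that statistical optimality is then retained. Behind this lies a question that does not depend on the Lasso: how much of the evidence in the full sample does a vote keep?

The Gaussian location model sets the benchmark. If the best decision from $N$ observations errs with probability $\Phi(-z)$, the best decision from $n$ observations errs with probability $\Phi(-z\sqrt d)$. A vote is lossless if it attains the exponent $dz^2/2$.

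The standard general bounds fall short of this. If the base procedure selects a variable with probability $\theta$, Hoeffding (1963) bounds the probability of a vote share $\tau>\theta$ by
$$\exp\{-\lfloor d\rfloor\,\mathrm{kl}(\tau\|\theta)\},\tag{1}$$
where kl is the binary relative entropy. Bounds of this kind are used for subsampled ensembles by Qian et al. (2024), and Ai et al. (2026) remove the floor in their finite-population versions. For half-samples, Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) obtain $\theta^2/(2\tau-1)$. These arguments treat the subsamples as if they were disjoint. For majority voting, the exponent in (1) is at most $2/\pi$ times the benchmark.

The closest earlier work is that of Minsker (2023, 2024), who showed that overlapping blocks remove this loss for the median of sample means. His proofs use the additive form of the mean. Gaussian extremality for arbitrary functions of low influence is the subject of Khot et al. (2007) and Mossel, O'Donnell and Oleszkiewicz (2010). The errors there are additive, whereas selection needs probabilities of order $1/p$.

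Our main observation is that the only obstacle to the Gaussian exponent is sensitivity to a few observations. A likelihood ratio can be clipped by contaminating a few observations per block. Clipping lowers the relative entropy by more than the error of the Gaussian approximation to what remains. The result is an exact inequality, valid for every $N$.

The results come in three parts. First, we prove this inequality for one block and deduce the error bounds for the vote (Theorems 1–3). Second, we obtain sharp estimation and support recovery, and show that the exponent is optimal (Theorems 4 and 5). Third, we show that disjoint blocks and unstable procedures both lose a constant fraction of the exponent. No result of Bradic (2013) is used.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $D(Q\|P)$ for relative entropy, TV for total variation, and dist for Hamming distance. The mean of $h$ under $N$ independent draws from $P$ is $P^Nh$. For $0<\theta<\tau<1$, put
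$$\Delta=\Phi^{-1}(\tau)-\Phi^{-1}(\theta),\qquad L=\max\{|\Phi^{-1}(\theta)|,|\Phi^{-1}(\tau)|\},$$
so that $\Delta\le 2L$. Constants $C$ depend only on $\tau$ and may change between lines.

Section 2 defines the votes and Section 3 states the results. Sections 4 and 5 contain a numerical comparison and a discussion. The proofs are in Sections 6–8.

## 2. Randomized and Minimax Voting

Let $Z=(Z_1,\dots,Z_n)$ be independent draws from a law $P$ on a standard Borel space. In regression, $Z_i=(X_i,Y_i)$. A base selector maps a subsample $Z_I$ with $|I|=N$ to a set $\hat S(Z_I)\subseteq\{1,\dots,p\}$. It may use internal randomness, such as bootstrap weights.

Fix a variable $j$. Let $h(Z_I)\in[0,1]$ be the probability that $j$ is selected, given the unordered subsample. The complete selection frequency is
$$U(Z)=\binom nN^{-1}\sum_{|I|=N}h(Z_I).$$
In practice one draws $M=Kd$ subsamples $I_1,\dots,I_M$ independently and uniformly, and computes
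$$\pi_j=\frac1M\sum_{m=1}^M\mathbf 1\{j\in\hat S(Z_{I_m})\},\qquad \hat S_\tau=\{j:\pi_j\ge\tau\}.$$
This costs $K$ times as much as one pass over disjoint blocks. We allow $K=\infty$, which means $\pi_j=U$.

The *minimax frequency* is the share of the vote that survives altering $k$ observations per block on average:
$$\pi_j^*(k)=\inf\{U(x):\operatorname{dist}(x,Z)\le kd\}.$$
It is universally measurable, and we work with completed measures.

For the ordinary vote we need a condition. Define
$$\mathcal N(k,r)=\{P':\ N\,\mathrm{TV}(P',P)\le k,\ \ N D(P'\|P)\le r\}.$$

**Condition 1.** $P'^Nh\le\theta$ for every $P'\in\mathcal N\big(3\Delta(1+L),\,\Delta^2/2\big)$.

A block drawn from $P'\in\mathcal N(k,r)$ can be obtained from a block drawn from $P$ by altering at most $k$ observations on average. In Condition 1 this number does not depend on $N$. By comparison, it takes of order $\Delta\sqrt N$ alterations to move an average of bounded variables by $\Delta$ standard deviations. Lemma 5 below shows that asymptotically linear statistics are insensitive to such contamination, even with an unbounded influence function.

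## 3. Theoretical Properties

Let $G(\theta)=\phi(\Phi^{-1}(\theta))$ and $\operatorname{Ent}(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. The Gaussian distribution enters through the following inequality.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent and centered, each taking values in an interval of length $b$, and let $\sigma^2=\sum_i\operatorname{Var}\xi_i$. For every random variable $h\in[0,1]$ with mean $\theta$,*
$$E\Big[h\sum_i\xi_i\Big]\le\sigma G(\theta)+\frac b2\operatorname{Ent}(\theta).$$

The first term is the exact maximum for a Gaussian sum of variance $\sigma^2$.

### 3.1 Support sets

We first consider a single block.

**Theorem 1.** *Let Condition 1 hold. Then every law $Q$ with $Q^Nh\ge\tau$ satisfies*
$$N D(Q\|P)\ \ge\ \tfrac12\big(\Phi^{-1}(\tau)-\Phi^{-1}(\theta)\big)^2 .$$

Without the condition, the data processing inequality gives $\mathrm{kl}(\tau\|\theta)$ on the right.

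**Remark 1.** Theorem 1 is also a finite-sample efficiency bound. Suppose a test between $P_0$ and $P_1$ has both errors at most $\Phi(-z)$, in the sense of Condition 1 with $\tau=1/2$. Under any $Q$, one of the two decisions has probability at least $1/2$. Hence $z^2/2\le N\inf_Q\max_iD(Q\|P_i)$, which is $N$ times the Chernoff information. No stable test beats the Gaussian test with the same Chernoff information.

The main result transfers Theorem 1 to the vote.

**Theorem 2.** *Let Condition 1 hold. For all $n\ge N\ge1$,*
$$\mathbb P(\pi_j\ge\tau)\le3\exp\Big\{-(1-\omega)\frac{d\Delta^2}{2}\Big\},\qquad \omega=C\Big(d^{-1/3}+\frac{1+\Delta}{\sqrt K}\Big).$$
*For $K=\infty$, the factor 3 can be replaced by 2.*

**Remark 2.** Take $\tau=1/2$. Suppose Condition 1 holds with $\theta=\Phi(-z)$, for $h$ when $j\notin S$ and for $1-h$ when $j\in S$. Then
$$\mathbb P(\hat S_{1/2}\ne S)\le3p\,e^{-(1-\omega)dz^2/2}.$$
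When $\omega\to0$ and $p\to\infty$, an advantage $z=(1+\epsilon)\sqrt{2\log p/d}$ over random guessing therefore gives exact recovery. For $z\le1/4$, Condition 1 involves less than one contaminated observation per block.

The minimax vote checks stability on the data, so that it need not be assumed.

**Theorem 3.** *Assume only that $P^Nh\le\theta$. For all $n\ge N\ge1$ and $k\ge1$,*
$$\mathbb P(\pi_j^*(k)\ge\tau)\le2\exp\Big\{-(1-\omega)\frac{d\Delta^2}{2}\Big\},\qquad \omega=C\Big(d^{-1/3}+\frac{(1+L)^2}{k}\Big).$$

### 3.2 Efficiency and optimality

Let $T_j$ be an estimator of $\beta_j^*$ computed from an unordered block. Let $\sigma_j>0$ be a scale, and put $W_j=\sqrt N(T_j-\beta_j^*)/\sigma_j$. The subagged estimator $\hat\beta_j$ is a median of $T_j(Z_{I_1}),\dots,T_j(Z_{I_M})$. Define
$$\eta(k,r)=\max_j\ \sup_{P'\in\mathcal N(k,r)}\ \sup_t\big|P'^N(W_j\le t)-\Phi(t)\big|,\qquad \eta=\eta(6,1/2).$$
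In asymptotic statements, all quantities may depend on $n$.

**Condition 2.** Uniformly in $j$, the law of $W_j$ under $P^N$ tends to $N(0,1)$. There are sets $A_j$ with $\min_jP^N(A_j)\to1$, and numbers $\epsilon_n\to0$, such that
$$|W_j(x)-W_j(x')|\le\epsilon_n\operatorname{dist}(x,x')\qquad\text{for all }x,x'\in A_j.$$

**Theorem 4.** *(a) If $\eta\le1/30$, then for $0<x\le\sqrt d$,*
$$\mathbb P\Big(\sqrt n\,|\hat\beta_j-\beta_j^*|>\sigma_j\big(x+5\eta\sqrt d\big)\Big)\le6e^{-(1-\omega)x^2/2},$$
*where $\omega=C(d^{-1/3}+K^{-1/2})$ and $C$ is absolute.*

*(b) Let $p,K\to\infty$, $d\ge4\log p$ and $\eta^2d=o(\log p)$. Fix $\epsilon\in(0,1/2)$ and let $s=|S|\ge1$. If*
$$\min_{j\in S}\frac{|\beta_j^*|}{\sigma_j}\ge\frac{\sqrt{2\log s}+(1+2\epsilon)\sqrt{2\log p}}{\sqrt n},$$
*then $\{j:|\hat\beta_j|>(1+\epsilon)\sigma_j\sqrt{2\log p/n}\}$ equals $S$ with probability tending to one.*

*(c) If $d\asymp\log p$, the requirement $\eta^2d=o(\log p)$ follows from Condition 2.*

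The rule in (b) is a signed majority vote in which each block is thresholded at the scale of the full sample. For $s=o(p)$, the signal level is, to first order, the exact recovery boundary for $p$ independent Gaussian estimators with variances $\sigma^2/n$ (Butucea et al., 2018).

**Remark 3.** Part (c) needs no rate of convergence and no tail bound. By Lemma 5, it applies whenever the block estimators are uniformly asymptotically linear with uniformly square-integrable influence functions. The debiased Lasso (van de Geer et al., 2014) is the standard candidate, and it needs no irrepresentable condition. The remainder need only be small with probability tending to one, for each coordinate on a single block. Averaging over blocks, as in Lee et al. (2017) and Battey et al. (2018), uses simultaneous control of all blocks and coordinates.

Smaller blocks are allowed when a rate is known. If $T_j$ averages unbiased terms that are uniformly bounded after standardization, the Berry–Esseen theorem gives $\eta=O(N^{-1/2})$. Then $N\gg\sqrt{n/\log p}$ meets the requirement on $\eta$.

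The exponent in Theorem 2 cannot be improved, by voting or by any other method.

**Theorem 5.** *Fix $\theta<\tau$ and $\epsilon>0$. Let $P=N(0,1)$, $Q=N((\Delta+2\epsilon)/\sqrt N,\,1)$ and*
$$h=\mathbf 1\Big\{N^{-1/2}\sum_{i\le N}Z_i>\epsilon-\Phi^{-1}(\theta)\Big\}.$$
*For all large $N,d,M$, Condition 1 holds and $\pi_j\ge\tau$ has probability at least $1/2$ under $Q$. Every rule based on $Z_1,\dots,Z_n$ that selects with probability at least $1/2$ under $Q$ selects with probability at least $\Phi(-(\Delta+2\epsilon)\sqrt d)$ under $P$.*

### 3.3 Inefficiency of disjoint blocks and unstable selectors

Votes from $d$ disjoint blocks are binomial, so their exact exponent is $d\,\mathrm{kl}(\tau\|\theta)$. At $\tau=1/2$, the inequality $4\Phi(z)\Phi(-z)\ge e^{-2z^2/\pi}$ of Pólya (1949) gives
$$\mathrm{kl}(1/2\|\theta)\le\frac2\pi\cdot\frac{\Delta^2}2 .$$
For fixed $\theta$ and $\tau\to1$, the quantity $\mathrm{kl}(\tau\|\theta)$ stays below $\log(1/\theta)$, while $\Delta\to\infty$. Overlap is therefore needed. So is stability.

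**Theorem 6.** *Let $\theta=0.01$ and $\tau=1/2$, so that $\Delta^2/2>2.7$. For all large $N,d,M$, there are $P$ and $h$ with $P^Nh=\theta$ and $\mathbb P(\pi_j\ge\tau)\ge e^{-2.3d}$.*

## 4. Numerical Studies

The table compares the limiting exponents per block. The entries are evaluations of the formulas, not simulations. The last column is the contamination allowed in Condition 1.

| $\theta$ | $\tau$ | $\mathrm{kl}(\tau\Vert\theta)$ | $\Delta^2/2$ | Ratio | $3\Delta(1+L)$ |
|---|---|---|---|---|---|
| 0.40 | 0.50 | 0.0204 | 0.0321 | 1.57 | 0.95 |
| 0.10 | 0.50 | 0.511 | 0.821 | 1.61 | 8.8 |
| 0.01 | 0.50 | 1.614 | 2.706 | 1.68 | 23.2 |
| 0.10 | 0.90 | 1.758 | 3.285 | 1.87 | 17.5 |
| 0.10 | 0.99 | 2.225 | 6.508 | 2.93 | 36.0 |

The ratio is the factor by which disjoint-block voting must enlarge the sample to match the exponent of Theorem 2.

## 5. Discussion

For stable procedures, voting over overlapping subsamples multiplies the normal score of one block by at least $(1-o(1))\sqrt{n/N}$, on the scale of error exponents. No linearity, moment condition or model is needed, and a slowly growing number of passes over the data suffices when $\Delta$ is bounded.

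The results have limits. The rows are i.i.d., so fixed designs are not covered. The constant in $\omega$ has not been optimized, and the bounds are informative only for large $n/N$. A vote amplifies the accuracy of its base procedure but does not remove its bias. Finally, we have not determined the worst-case exponent of the ordinary vote over all unstable selectors.## 6. Preliminary Lemmas

We use the entropy inequality
$$Q(A)\log\{1/P(A)\}\le D(Q\|P)+\log2,\tag{2}$$
and Hoeffding's variance bound $\operatorname{Var}U\le\operatorname{Var}(h)/d$, which gives
$$\operatorname{Var}\pi_j\le\frac1{4d}+\frac1{4M}.\tag{3}$$

**Lemma 2.** *Let $\log(dQ/dP)$ take values in an interval of length $b$. If $P^Nh\le\theta<\tau\le Q^Nh$, then*
$$\Delta\le e^{b/2}\sqrt{2ND(Q\|P)}+b\,(1.6+L/4).$$

The next lemma finds a nearly independent block inside an exchangeable sample. It uses the conditioning argument behind information-theoretic de Finetti theorems (Raghavendra and Tan, 2012; Berta, Gavalakis and Kontoyiannis, 2024), and the stability bound for bagging of Soloff, Barber and Willett (2024).

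**Lemma 3.** *Let $d\ge216$, and let $Z$ have an exchangeable law $\mu$ with $D(\mu\|P^n)\le H$. There is an integer $r\le n-N$ with the following property. Given $\mathcal F=\sigma(Z_1,\dots,Z_r)$, let $Q$ be the conditional law of $Z_{r+1}$, and let $\nu$ be that of $(Z_{r+1},\dots,Z_{r+N})$. Then*
$$E\,ND(Q\|P)\le(1+6d^{-1/3})\frac Hd,\qquad E\,D(\nu\|Q^N)\le d^{-5/3}H,\qquad E\big|\nu h-E(U\mid\mathcal F)\big|\le2d^{-2/3}.$$

For a law $Q$, write $\Delta_Q=\big(\Phi^{-1}(Q^Nh\wedge\tau)-\Phi^{-1}(\theta)\big)_+$.

**Lemma 4.** *In Lemma 3, suppose also that $H\le d\Delta^2/2$. Then*
$$\Delta\le E\Delta_Q+C\Delta d^{-1/3}+C(1+\Delta)\big\{E_\mu(\tau-U)_++d^{-2/3}\big\}.$$

**Lemma 5.** *Condition 2 implies $\eta(k,r)\to0$ for fixed $k$ and $r$. Condition 2 holds if $N\to\infty$ and*
$$W_j=N^{-1/2}\sum_{i\le N}\psi_j(Z_i)+R_j,$$
*where $\psi_j(Z_1)$ has mean zero and variance one, the variables $\psi_j(Z_1)^2$ are uniformly integrable over $j$ and $n$, and $R_j\to0$ in probability uniformly in $j$.*

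## 7. Proofs of the Main Results

### 7.1 Proof of Theorem 1

Suppose that $Q^Nh\ge\tau$ and $D_0:=ND(Q\|P)<\Delta^2/2$. Put $k=3\Delta(1+L)$ and $q=dQ/dP$. Since $L\ge\Delta/2$, we have $k>3D_0$. Also $\mathrm{TV}(P,Q)>k/N$, because otherwise Condition 1 would apply to $Q$ itself.

**Step I: Clipping the likelihood ratio.** The construction follows Huber (1965). The continuous functions
$$m_+(c)=E_P(q/c-1)_+,\qquad m_-(c)=E_P(1-q/c)_+$$
both equal $\mathrm{TV}(P,Q)$ at $c=1$, and $m_+(c)\to0$ as $c\to\infty$. For $0<c<1$,
$$q\log q-q+1\ \ge\ q\log c-c+1\ \ge\ (1-c)(1-q/c).$$
The left side is nonnegative, so $m_-(2/3)\le3D_0/N<k/N$. We can therefore choose $2/3<c_-<1<c_+$ with $m_+(c_+)=m_-(c_-)=k/N$.

Define a probability law $P'$ by
$$\frac{dP'}{dP}=p'=1+(q/c_+-1)_+-(1-q/c_-)_+ .$$
Then $\mathrm{TV}(P',P)=k/N$. The value $p'$ lies between $1$ and $q$, so $p'\log p'-p'+1\le q\log q-q+1$ and $D(P'\|P)\le D(Q\|P)$. Condition 1 gives $P'^Nh\le\theta$.

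The ratio $dQ/dP'$ lies in $[c_-,c_+]$. It equals $c_+$ where $p'>1$, and $c_-$ where $0<p'<1$. With $D_1=ND(Q\|P')$, it follows that
$$D_0-D_1=N E_Q\log p'\ \ge\ N\int_{q>0}\frac q{p'}(p'-1)\,dP\ \ge\ k(c_+-c_-).$$
In particular $c_+-c_-<1/3$. Put $b=\log(c_+/c_-)$. Then
$$0<b\le\tfrac32(c_+-c_-)<\tfrac12,\qquad D_1\le D_0-2\Delta(1+L)b .$$

**Step II: Comparing the gain with the error.** The last inequality gives $\sqrt{2D_1}\le\Delta-2(1+L)b$. Apply Lemma 2 to $P'$ and $Q$. Since $e^{b/2}\le1+0.6b$ and $\Delta\le2L$,
$$\Delta\ \le\ \Delta-2(1+L)b+1.2Lb+(1.6+L/4)b\ <\ \Delta .$$
This is a contradiction. ∎

### 7.2 Proof of Theorem 2

By enlarging $C$, we may assume $d\ge216$. Put $\gamma=\Delta/(2\sqrt K)$ and $A=\{U\ge\tau-\gamma\}$. Given the data, the $M$ ballots are independent with mean $U$. Hoeffding's inequality gives
$$\mathbb P(\pi_j\ge\tau)\le P^n(A)+e^{-2M\gamma^2}=P^n(A)+e^{-d\Delta^2/2}.\tag{4}$$
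The last term is absent when $K=\infty$.

Write $P^n(A)=e^{-H}$. If $H>d\Delta^2/2$, we are done. Otherwise apply Lemmas 3 and 4 to $\mu=P^n(\cdot\mid A)$. This law is exchangeable, has $D(\mu\|P^n)=H$, and satisfies $E_\mu(\tau-U)_+\le\gamma$.

Lowering $\tau$ towards $\theta$ increases neither $\Delta$ nor $L$, so it preserves Condition 1. Theorem 1 therefore gives $\Delta_Q\le\sqrt{2ND(Q\|P)}$ for every $Q$. By Jensen's inequality and Lemma 3,
$$E\Delta_Q\le\sqrt{2H/d}+3\Delta d^{-1/3}.$$
Lemma 4 now yields
$$\sqrt{2H/d}\ge(1-\omega_0)\Delta-Cd^{-2/3},\tag{5}$$
where $\omega_0=C\{d^{-1/3}+(1+\Delta)K^{-1/2}\}$.

Apply $x^2\ge\Delta^2-2\Delta(\Delta-x)$ to $x=\sqrt{2H/d}$, and then use $C\Delta d^{1/3}\le(1+C^2\Delta^2d^{2/3})/2$. This gives
$$H\ \ge\ (1-2\omega_0)\frac{d\Delta^2}2-C\Delta d^{1/3}\ \ge\ (1-2\omega_0-C^2d^{-1/3})\frac{d\Delta^2}2-\frac12 .\tag{6}$$
Substitute this into (4), noting that $e^{1/2}<2$. ∎

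### 7.3 Proof of Theorem 3

Let $A=\{\pi_j^*(k)\ge\tau\}$ and $P^n(A)=e^{-H}$. We may assume
$$d\ge216,\qquad k\ge8(1+L)^2,\qquad d\Delta^2\ge1,\qquad H\le d\Delta^2/2,$$
since the claim is immediate otherwise. Put
$$b=\frac{d\Delta^2/2+2\log d}{kd}.$$
Since $1/d\le\Delta/\sqrt d$ and $\log d\le\sqrt d$,
$$b\le\frac{2\Delta(1+L)}k\le\frac{4(1+L)^2}{k}\le\frac12.$$

Let $\mu$ have density proportional to $\exp\{-b\operatorname{dist}(x,A)\}$ with respect to $P^n$. It is exchangeable. Its normalizing constant is at least $e^{-H}$, so $D(\mu\|P^n)\le H$. If $\operatorname{dist}(x,A)\le kd$, then $U(x)\ge\tau$. Hence
$$E_\mu(\tau-U)_+\le e^{H-bkd}\le d^{-2}.$$

Changing one coordinate changes the density of $\mu$ by a factor of at most $e^b$. This property survives integrating out other coordinates. For the conditional law $Q$ of Lemma 3, the function $\log(dQ/dP)$ therefore takes values in an interval of length $b$. Lemma 2, at the level $Q^Nh\wedge\tau$, gives
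$$\Delta_Q\le e^{b/2}\sqrt{2ND(Q\|P)}+2b(1+L).$$
Taking expectations,
$$E\Delta_Q\le\sqrt{2H/d}+C\Delta\{d^{-1/3}+(1+L)^2/k\}.$$
By Lemma 4, inequality (5) holds with $\omega_0=C\{d^{-1/3}+(1+L)^2/k\}$. Inequality (6) completes the proof. ∎

### 7.4 Proof of Theorem 4

**Part (a).** Put $z=x/\sqrt d\le1$ and $h=\mathbf 1\{W_j>z+5\eta\}$. Since $\phi\ge1/5$ on $[0,7/6]$, every $P'\in\mathcal N(6,1/2)$ satisfies
$$P'^Nh\le\Phi(-z-5\eta)+\eta\le\Phi(-z).$$
As $3z(1+z)\le6$, Condition 1 holds with $\theta=\Phi(-z)$ and $\tau=1/2$. If the median of the values of $W_j$ exceeds $z+5\eta$, then $h=1$ on at least half the subsamples. Theorem 2 bounds the probability of this event. The lower tail is treated in the same way.

**Part (b).** Here $\omega\to0$ and $\eta\sqrt d=o(\sqrt{\log p})$. Apply (a) with
$$x_0=(1+\epsilon/2)\sqrt{2\log p}\quad(j\notin S),\qquad x_1=\sqrt{2\log s}+(\epsilon/2)\sqrt{2\log p}\quad(j\in S).$$
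Both values are at most $\sqrt d$. The total failure probability is at most
$$6p^{\,1-(1+\epsilon/2)^2+o(1)}+6p^{-\epsilon^2/4+o(1)}\to0.$$
Outside the failure event, for large $n$, all null estimates lie below the threshold in absolute value and all signal estimates lie above it.

**Part (c).** Lemma 5 gives $\eta\to0$. ∎

### 7.5 Proof of Theorem 5

We have $P^Nh=\Phi(\Phi^{-1}(\theta)-\epsilon)<\theta$. By Lemma 5, applied to the sample mean, Condition 1 holds for large $N$. Also $Q^Nh=\Phi(\Phi^{-1}(\tau)+\epsilon)>\tau$. By (3), the event $\pi_j\ge\tau$ has probability tending to one under $Q$. The last assertion is the Neyman–Pearson lemma for a Gaussian shift of size $(\Delta+2\epsilon)\sqrt d$. ∎

### 7.6 Proof of Theorem 6

Let the observations be binary, and let $h=\max_{i\le N}Z_i$. Choose Bernoulli laws $P$ and $Q$ with $P^Nh=0.01$ and $Q^Nh=0.501$. With $\lambda=-\log0.99$ and $\lambda'=-\log0.499$,
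$$ND(Q\|P)\to\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda<2.27\qquad(N\to\infty).$$
By (3), the event $\pi_j\ge1/2$ has probability tending to one under $Q$. Apply (2) to the joint laws of the data and the subsample indices. Their relative entropy is $d\cdot ND(Q\|P)$, which gives the claim. ∎

## 8. Proofs of Lemmas

### 8.1 Proof of Lemma 1

We use induction on the coordinates, in the manner of Bobkov (1997). The case $N=0$ is trivial, as are the cases $b=0$ and $\theta\in\{0,1\}$.

Recall that $G''=-1/G$. Comparing a centered square with its inscribed disc gives $4\Phi(y)\Phi(-y)\le e^{-y^2/2}$. With $w=\theta(1-\theta)$, this yields
$$G(\theta)\ge4\phi(0)\,w\ge\tfrac32w.\tag{7}$$

Write $\xi=\xi_N$, $v^2=\operatorname{Var}\xi$, $\sigma_0^2=\sigma^2-v^2$ and $\Psi=\sigma_0G+\frac b2\operatorname{Ent}$. Let $t=E(h\mid\xi)-\theta$, which has mean zero. The induction hypothesis, applied given $\xi$, shows that
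$$E\Big[h\sum_i\xi_i\Big]\le\Psi(\theta)+E\{\xi t-B(t)\},\tag{8}$$
where $B(t)=\Psi(\theta)+\Psi'(\theta)t-\Psi(\theta+t)$.

Every nonnegative concave function $f$ on $[0,1]$ satisfies $f(\theta+u)\le f(\theta)(1+|u|/w)$. Apply this to $G$ and to $x(1-x)$. We obtain
$$-\Psi''(\theta+u)\ge\frac{\kappa}{1+|u|/w},\qquad \kappa=\frac{\sigma_0}{G(\theta)}+\frac b{2w}.$$
Integrating twice gives $B(t)\ge\kappa w^2g(|t|/w)$, where $g(x)=(1+x)\log(1+x)-x$.

Put $a=|\xi|/(\kappa w)$. Since $|\xi|\le b$, we have $a\le2$. The convex conjugate of $g$ is $e^a-1-a$, which is at most $a^2/\{2(1-a/3)\}$. Therefore
$$\xi t-B(t)\le\frac{\xi^2}{2\kappa-2b/(3w)}=\frac{\xi^2G(\theta)}{2\sigma_0+bG(\theta)/(3w)}\le\frac{\xi^2G(\theta)}{2\sigma_0+b/2},$$
where the last step uses (7).

Finally $v\le b/2$, so $2\sigma_0+b/2\ge\sigma_0+\sigma$. The expectation in (8) is at most $v^2G(\theta)/(\sigma_0+\sigma)=(\sigma-\sigma_0)G(\theta)$. ∎

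### 8.2 Proof of Lemma 2

Let $\ell=\log(dQ/dP)$, $\Lambda(u)=\log E_Pe^{u\ell}$ and $dP_u=e^{u\ell-\Lambda(u)}dP$. Put $\sigma_u^2=N\Lambda''(u)$. The bound on the range of $\ell$ gives $|\Lambda'''|\le b\Lambda''$. Hence
$$ND(Q\|P)=\int_0^1u\,\sigma_u^2\,du\ \ge\ \tfrac12e^{-b}\max_{0\le u\le1}\sigma_u^2 .\tag{9}$$

Let $F(u)=P_u^Nh$, which lies in $(0,1)$, and let $y(u)=\Phi^{-1}(F(u))$. The derivative $F'(u)$ is the covariance of $h$ and $\sum_i\ell(Z_i)$ under $P_u^N$. Lemma 1 gives
$$y'(u)\le\sigma_u+\frac b2\,\frac{\operatorname{Ent}(F(u))}{\phi(y(u))}.$$

For $x\ge0$ and $f=\Phi(-x)$, the standard bounds on Mills' ratio are
$$\frac1{1+x}\le\frac f{\phi(x)}\le\min\Big\{\sqrt{\pi/2},\ \frac1x\Big\}.$$
Integrating the bound on the hazard rate gives $\log(1/f)\le\log2+x+x^2/2$. Since $\operatorname{Ent}(f)\le f\{1+\log(1/f)\}$,
$$\frac{\operatorname{Ent}(f)}{\phi(x)}\le\sqrt{\pi/2}\,(1+\log2)+1+\frac x2\le3.2+\frac x2 .$$
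By symmetry, $y'\le\sigma_u+b(1.6+|y|/4)$ for either sign of $y$.

There is a subinterval of $[0,1]$ on which $F$ moves from $\theta$ to $\tau$ without leaving $[\theta,\tau]$. On it, $|y|\le L$. Integrate over this subinterval and use (9). ∎

### 8.3 Proof of Lemma 3

Put $\epsilon=d^{-1/3}\le1/6$ and $R=\lceil\epsilon n\rceil$. Then $R\le2\epsilon n$ and $R+N\le3\epsilon n\le n/2$.

Let $a_i$ be the expected relative entropy, with respect to $P$, of the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. The chain rule gives $\sum_ia_i\le H$. Exchangeability and convexity show that $a_i$ is nondecreasing. Therefore
$$a_{R+N}\le\frac H{n-R-N}\le(1+6\epsilon)\frac Hn .$$
This proves the first bound for every $r<R$.

All the marginals of $\nu$ equal $Q$, so
$$E\,D(\nu\|Q^N)=\sum_{i=1}^N(a_{r+i}-a_{r+1}).$$
Sum over $r=0,\dots,R-1$. The $i$-th term telescopes to at most $(i-1)a_{R+N}$. Hence, for some $r<R$,
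$$E\,D(\nu\|Q^N)\le\frac{N^2a_{R+N}}{2R}\le\frac H{\epsilon d^2},$$
which is the second bound.

Let $U_i$ be the average of $h$ over the $N$-subsets of $\{i+1,\dots,n\}$. Then $U_0=U$, and $\nu h=E(U_r\mid\mathcal F)$ by exchangeability. It remains to bound $E(U-U_r)^2$. For this we may fix the data and order them uniformly at random. Then $(U_i)$ is a martingale.

Suppose $m$ observations remain. Let $u$ be the average of $h$ over their $N$-subsets, and let $u_{-i}$ be the average after observation $i$ is deleted. For a uniform $N$-subset $I$,
$$\operatorname{Cov}\big(h(Z_I),\mathbf 1\{i\in I\}\big)=(1-N/m)(u-u_{-i}).$$
The covariance matrix of the inclusion indicators has norm $N(1-N/m)/(m-1)$, and $\operatorname{Var}h\le1/4$. By the Cauchy–Schwarz inequality,
$$\frac1m\sum_i(u-u_{-i})^2\le\frac N{4(m-1)(m-N)}\le\frac N{n^2}$$
during the first $r$ steps. Thus $E(U-U_r)^2\le RN/n^2\le2d^{-4/3}$. Conditional Jensen's inequality gives the third bound. ∎

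### 8.4 Proof of Lemma 4

For $a\in[\tau/2,\tau]$ and $0<x\le a$,
$$\Phi^{-1}(a)-\Phi^{-1}(x)\le C\sqrt{\mathrm{kl}(a\|x)}.\tag{10}$$
If $x\ge\tau/4$, this follows from Pinsker's inequality, because $\Phi^{-1}$ is Lipschitz on $[\tau/4,\tau]$. If $x<\tau/4$, then $\mathrm{kl}(a\|x)$ is at least both $\tau^2/8$ and $(\tau/2)\log(1/x)-\log2$. In that case (10) follows from $-\Phi^{-1}(x)\le\sqrt{2\log(1/x)}$.

Put $\delta=(\tau-\nu h)_+$ and $t=D(\nu\|Q^N)$. We claim that
$$\Delta\le\Delta_Q+C\sqrt t+C(1+\Delta)\delta.\tag{11}$$
This is trivial if $\delta>\tau/2$. Otherwise let $a=\tau-\delta$, so that $\Phi^{-1}(\tau)-\Phi^{-1}(a)\le C\delta$. If $Q^Nh\ge a$, the claim follows. If $Q^Nh<a$, then data processing gives
$$\mathrm{kl}(a\|Q^Nh)\le\mathrm{kl}(\nu h\|Q^Nh)\le t,$$
and the claim follows from (10).

By Lemma 3, $E\sqrt t\le\Delta d^{-1/3}$ and $E\delta\le E_\mu(\tau-U)_++2d^{-2/3}$. Take expectations in (11). ∎

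### 8.5 Proof of Lemma 5

Let $P'\in\mathcal N(k,r)$. Couple blocks $V\sim P^N$ and $V'\sim P'^N$ so that $E\operatorname{dist}(V,V')\le k$. By (2),
$$P'^N(A_j^c)\le\frac{r+\log2}{\log\{1/P^N(A_j^c)\}}\to0 .$$
By Markov's inequality, $\operatorname{dist}(V,V')\le\epsilon_n^{-1/2}$ with probability at least $1-k\sqrt{\epsilon_n}$. Hence $|W_j(V)-W_j(V')|\le\sqrt{\epsilon_n}$ with probability tending to one, uniformly in $j$ and $P'$. This proves the first assertion.

For the second, Lindeberg's theorem gives the normal limit uniformly in $j$. Take
$$A_j=\Big\{|R_j|\le\epsilon_n/4,\ \ \max_i|\psi_j(Z_i)|\le\epsilon_n\sqrt N/4\Big\}.$$
By uniform integrability, $\min_jP^N(A_j)\to1$ if $\epsilon_n\to0$ slowly enough. For distinct $x,x'\in A_j$,
$$|W_j(x)-W_j(x')|\le\frac{\epsilon_n}2\operatorname{dist}(x,x')+\frac{\epsilon_n}2\le\epsilon_n\operatorname{dist}(x,x').$$
This is the second part of Condition 2. ∎

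## References

Ai, J., Chen, Y., Kuželka, O. and Wang, Y. (2026). Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46, 1352–1382.

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems. *IEEE International Symposium on Information Theory*.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25, 206–214.

Bradic, J. (2013). Randomized maximum-contrast selection: subagging for large-scale regression. arXiv:1306.3494.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30, 927–961.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

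Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37, 319–357.

Kleiner, A., Talwalkar, A., Sarkar, P. and Jordan, M. I. (2014). A scalable bootstrap for massive data. *J. R. Stat. Soc. B* 76, 795–816.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72, 417–473.

Minsker, S. (2023). Efficient median of means estimator. *Conference on Learning Theory*.

Minsker, S. (2024). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Math. Stat. Learn.* 7.

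Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

Pólya, G. (1949). Remarks on computing the probability integral in one and two dimensions. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 63–78.

Qian, H., Ying, D., Lam, H. and Yin, W. (2024). Subsampled ensemble can improve generalization tail exponentially. arXiv:2405.14741.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM–SIAM Symposium on Discrete Algorithms*.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75, 55–80.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

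van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.
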